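# Lower error bounds at every step of a superquadratic method for generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Aubin continuity, the second-order Taylor method for generalized equations admits iterates that converge with order $2+\alpha$ when the second derivative is $\alpha$-Hölder. We construct problems on which this estimate is reversed for all nearby right-hand sides, solutions and iterates at once. Let $0<\alpha<1$, and take a finite-dimensional $C^3$ problem with the Aubin property that contains at least $2\lfloor 1/(1-\alpha)\rfloor+2$ equations, in any number of unknowns. After an arbitrarily small $C^{2,\alpha}$ perturbation, every step near the reference solution satisfies $|x_{k+1}-x^*|\ge c|x_k-x^*|^{2+\alpha}$. With two equations we obtain the same bound, up to a power of the logarithm, near each solution outside a null set. For scalar-valued problems even this weaker conclusion fails.

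*Keywords and phrases.* Superquadratic convergence, generalized equations, lower error bound, Aubin continuity, convex integration.

*2020 Mathematics Subject Classification.* Primary: 65K10, 65H10. Secondary: 49J53, 26B35.

**Resumen.** Para $0<\alpha<1$, perturbamos problemas $C^3$ de dimensión finita con la propiedad de Aubin y al menos $2\lfloor 1/(1-\alpha)\rfloor+2$ ecuaciones, de modo que la cota de orden $2+\alpha$ del método de Taylor de segundo orden se invierte localmente en cada paso. Salvo un factor logarítmico y un conjunto nulo de soluciones, bastan dos ecuaciones, pero no una.

## 1. Introduction

Consider the generalized equation

$$y\in F(x)+G(x), \tag{1.1}$$

where $F$ is twice differentiable, $G$ is set-valued and $y$ is given. A solution $x^*$ can be approximated by the method

$$y\in F(x_k)+\nabla F(x_k)(x_{k+1}-x_k)+\tfrac12\nabla^2F(x_k)(x_{k+1}-x_k)^2+G(x_{k+1}). \tag{1.2}$$

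Suppose that $\nabla^2F$ is $\alpha$-Hölder and that an Aubin condition holds. Geoffroy and Piétrus [6] showed that, from every starting point near $x^*$, the iterates can be chosen so that

$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^{2+\alpha}. \tag{1.3}$$

Argyros [1] refined their analysis by using constants centered at $x^*$. The same order has since been proved for a Hummel–Seebeck type method [8] and for the Josephy–Halley method [10].

The approach of [1] raises the question of how much can be gained by adapting the analysis to the individual solution. The usual example for the sharpness of (1.3), namely $F(x)=x+|x|^{2+\alpha}$ with $G=\{0\}$, suggests that a great deal can be gained. It is slow only for $y=0$, and convergence is cubic for every other small $y$. The sharpness results that we know concern worst cases. This is true of the optimal radius and the tight error bound for Newton's method in [5] and [11], and of the bound on the order of general iterations in [3]. Such results leave room for better estimates at most solutions, at some of the steps, or for a good choice among the solutions of (1.2).

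We show that the hypotheses of [1] imply no such improvement of the order, for any $0<\alpha<1$.

- If a smooth finite-dimensional problem with the Aubin property contains $2\lfloor 1/(1-\alpha)\rfloor+2$ equations, a small perturbation reverses (1.3). The reverse inequality holds with one constant for all nearby right-hand sides, solutions and steps (Theorem 3.1).
- Two equations suffice if we allow a logarithmic factor, a null set of exceptional solutions, and a neighborhood that depends on the solution (Theorem 3.2).
- One equation does not suffice. If $F$ is scalar-valued, cubic steps occur arbitrarily close to every nearby solution outside a null set (Theorem 3.3).

The first result rests on a map $\mathbb R^n\to\mathbb R^d$ whose second-order Taylor remainder is comparable to $|x-u|^{2+\alpha}$ for all nearby $x,u$. For the remainder of order zero, such maps are the snowflake embeddings of Assouad [2] (see also [9]). We borrow his device of distributing a lacunary series among several coordinates. An embedding needs at least as many target dimensions as source dimensions, and a snowflake embedding needs more. A regular system of equations, in contrast, has no more equations than unknowns. The main point is that at order two $d$ can be taken *independent of $n$*. We obtain this from a construction by convex integration, a technique for which we refer to [7].

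Section 2 fixes the hypotheses and relates the error of a step to the Taylor remainder. Section 3 contains the theorems, their proofs and two examples.

## 2. Preliminaries

Unless stated otherwise, $0<\alpha<1$, $F$ maps an open subset of $\mathbb R^n$ into $\mathbb R^m$, and $G$ maps $\mathbb R^n$ to the subsets of $\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm and $U(x,r)$ for the closed ball, and we identify $\mathbb R^2$ with $\mathbb C$. The letters $c,C$ denote positive constants that may change from line to line.

For a $C^2$ map $f$, let $T_xf$ be its Taylor polynomial of degree two at $x$. With $v=u-x$, put

$$R_f(x,u)=f(u)-T_xf(u)=\int_0^1(1-t)\big[\nabla^2f(x+tv)-\nabla^2f(x)\big]v^2\,dt. \tag{2.1}$$

If $\nabla^2f$ is $\alpha$-Hölder with constant $K$, then

$$|R_f(x,u)|\le \frac{K}{(\alpha+1)(\alpha+2)}|x-u|^{2+\alpha}. \tag{2.2}$$

Given $y$, a *step from $x$* is any point $z$ with $y\in T_xF(z)+G(z)$.

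**Definition 2.1.** A set-valued map $S$ is *$M$-pseudo-Lipschitz* (Aubin continuous) around a point $(0,\bar x)$ of its graph if there are $a,b>0$ such that

$$\operatorname{dist}(u,S(w'))\le M|w-w'|\quad\text{for all } w,w'\in U(0,b),\ u\in S(w)\cap U(\bar x,a).$$

We use the following hypotheses.

**(H1)** $F$ is $C^2$ near $\bar x$, and $0\in F(\bar x)+G(\bar x)$.

**(H2)** $G$ has closed graph, and $(T_{\bar x}F+G)^{-1}$ is $M$-pseudo-Lipschitz around $(0,\bar x)$ for some $M>0$.

**(H3)** There are a linear surjection $\Pi:\mathbb R^m\to\mathbb R^d$ and $\ell\ge0$ such that $|\Pi(g-g')|\le\ell|u-u'|$ for all points $(u,g),(u',g')$ of the graph of $G$ near $(\bar x,-F(\bar x))$.

When (H3) holds we say that the problem *contains $d$ equations*. The model case is $G\equiv\{0\}^d\times\mathbb R_+^{m-d}$, a system of $d$ equations and $m-d$ inequalities.

A triple $(y,x^*,x)$ is *$\delta$-admissible* if $|y|\le\delta$, the points $x^*$ and $x$ lie in $U(\bar x,\delta)$, and $x^*$ solves (1.1). Part (i) of the next lemma is the standard argument behind (1.3); compare [1], [4], [6].

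**Lemma 2.2.** *Assume* (H1). *There are $\delta,C>0$ such that the following hold for every $\delta$-admissible triple.*

(i) *Under* (H2), *some step $z$ from $x$ satisfies $|z-x^*|\le4M|R_F(x,x^*)|$.*

(ii) *Under* (H3), *every step $z$ from $x$ satisfies $|\Pi R_F(x,x^*)|\le C|z-x^*|$.*

*Proof.* Write $R=R_F(x,x^*)$.

(i) Put $Q=T_{\bar x}F+G$ and $Z=y+T_{\bar x}F-T_xF$. Then $z$ is a step exactly when $Z(z)\in Q(z)$. Moreover $w_0:=Z(x^*)-R$ belongs to $Q(x^*)$.

Let $a,b$ be as in Definition 2.1. As $\delta\to0$, both $R$ and the coefficients of the polynomial $Z$ tend uniformly to zero. For small $\delta$, therefore, $Z$ maps $U(\bar x,a)$ into $U(0,b)$ with Lipschitz constant $1/(4M)$, while $|w_0|\le b$ and $\delta+4M|R|\le a$.

Start from $u_0=x^*$. Put $w_{k+1}=Z(u_k)$, and use (H2) to choose $u_{k+1}\in Q^{-1}(w_{k+1})$ with $|u_{k+1}-u_k|\le2M|w_{k+1}-w_k|$. By induction $|u_{k+1}-u_k|\le2^{1-k}M|R|$, and all $u_k$ lie in $U(\bar x,a)$. Their limit $z$ satisfies $|z-x^*|\le4M|R|$. It is a step because $Q$ has closed graph.

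(ii) If $|z-x^*|\ge|x-x^*|$, the claim follows from $|R|\le C|x-x^*|^2$. Otherwise $z\in U(\bar x,3\delta)$. The elements $g=y-T_xF(z)\in G(z)$ and $g^*=y-F(x^*)\in G(x^*)$ are then close to $-F(\bar x)$, and

$$R=(g-g^*)+\big(T_xF(z)-T_xF(x^*)\big).$$

Apply (H3) to the first term. For the second, note that $T_xF$ is Lipschitz on $U(\bar x,3\delta)$, uniformly in $x$. ∎

Let $\|f\|_*$ denote the largest of the sup norms of $f,\nabla f,\nabla^2f$ on $\mathbb R^n$ and the Lipschitz constant of $\nabla^2f$.

**Lemma 2.3.** *For $j\ge1$ let $\|f_j\|_*\le B$ and $0<\rho_{j+1}\le\rho_j/2$, and put $w_j(x)=\rho_j^{2+\alpha}f_j(x/\rho_j)$. Then $W=\sum_jw_j$ is $C^2$, its second derivative is $\alpha$-Hölder, and $R_W=\sum_jR_{w_j}$. With $r=|x-u|$,*

$$|R_{w_j}(x,u)|\le B\min\{\rho_j^{\alpha}r^2,\ \rho_j^{\alpha-1}r^3\}. \tag{2.3}$$

*Proof.* The series converges uniformly together with its first two derivatives. The map $\nabla^2w_j$ is bounded by $B\rho_j^\alpha$ and has Lipschitz constant at most $B\rho_j^{\alpha-1}$. This gives (2.3) by (2.1). It also gives

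$$\|\nabla^2W(x)-\nabla^2W(u)\|\le2B\sum_{\rho_j\le r}\rho_j^\alpha+Br\sum_{\rho_j>r}\rho_j^{\alpha-1}\le Cr^\alpha.\qquad ∎$$

**Remark 2.4.** Hypothesis (H2) is (A5) of [1]. Hypotheses (H1)–(H3) are preserved if we add to $F$ a $C^2$ map $P$ with $T_{\bar x}P=0$. The maps constructed below have an $\alpha$-Hölder second derivative near $\bar x$, so they also satisfy (A1)–(A4) of [1] with a sufficiently large $K$.

## 3. Lower error bounds for method (1.2)

The main results are the following three theorems.

**Theorem 3.1.** *Let $0<\alpha<1$. Let $F_0$ be $C^3$ near $\bar x$, and suppose that $F_0,G$ satisfy* (H1)–(H3) *with*

$$d=2\Big\lfloor\frac1{1-\alpha}\Big\rfloor+2. \tag{3.1}$$

*Then there is a map $P:\mathbb R^n\to\mathbb R^m$, with $\alpha$-Hölder second derivative and $T_{\bar x}P=0$, that has the following property. For each $\varepsilon>0$ and $F=F_0+\varepsilon P$, there are $c,C,\delta>0$ such that for every $\delta$-admissible triple $(y,x^*,x)$:*

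(a) *every step $z$ from $x$ satisfies $|z-x^*|\ge c|x-x^*|^{2+\alpha}$;*

(b) *some step $z$ from $x$ satisfies $|z-x^*|\le C|x-x^*|^{2+\alpha}$.*

Thus four equations suffice when $\alpha<1/2$. Put $\kappa=c^{1/(1+\alpha)}$. Iterating (a) shows that every sequence generated by (1.2) in $U(\bar x,\delta)$ obeys

$$\kappa|x_k-x^*|\ge\big(\kappa|x_0-x^*|\big)^{(2+\alpha)^k}.$$

This holds however the iterates are selected, even if the selection uses $x^*$.

**Theorem 3.2.** *Let $0<\alpha<1$. There is a set $A\subset\mathbb R$, containing $\mathbb Q$ and with complement of measure zero, for which the following is true. Let $F_0,G$ be as in Theorem 3.1, but with $d=2$. Then the conclusion of that theorem holds with* (a) *replaced by:*

(a′) *if $x^*\in A^n$ and $0<|x-x^*|\le\delta^*$, then every step $z$ from $x$ satisfies*

$$|z-x^*|\ge\frac{|x-x^*|^{2+\alpha}}{\big|\log|x-x^*|\big|^{54}}.$$

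*Here $\delta^*>0$ may depend on $x^*$ and $\varepsilon$.*

**Theorem 3.3.** *Let $m=1$, and assume* (H1) *and* (H2). *There are $\delta>0$ and a null set $E\subset\mathbb R^n$ with the following property. If $|y|\le\delta$ and $x^*\in U(\bar x,\delta)\setminus E$ solves* (1.1), *then there are points $\xi_k\to x^*$, $\xi_k\ne x^*$, and steps $z_k$ from $\xi_k$ such that $|z_k-x^*|=O(|\xi_k-x^*|^3)$.*

For the proofs we introduce the sector and the distance function

$$\Sigma=\{re^{\mathrm i\theta}:r\ge0,\ |\theta|\le5\pi/6\},\qquad \sigma(w)=\operatorname{dist}\big(w,(-\infty,0]\big).$$

The function $\sigma$ on $\mathbb C$ is positively homogeneous and 1-Lipschitz, and $\sigma(w)\le|w|$. For real $t\ge0$ we have $\sigma(w+t)=\operatorname{dist}(w,(-\infty,-t])$. Hence

$$\sigma(w+t)\ge\sigma(w)\quad(w\in\mathbb C),\qquad \sigma(w+t)\ge\tfrac12\max\{t,|w|\}\quad(w\in\Sigma). \tag{3.2}$$

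A periodic real function cannot have a definite Hessian everywhere. The next lemma shows that a second component removes this obstruction, in every dimension.

**Lemma 3.4.** *For every $n$ there is a smooth $\mathbb Z^n$-periodic map $\varphi:\mathbb R^n\to\mathbb C$ such that, for all $x,v\in\mathbb R^n$,*

$$-\tfrac12\nabla^2\varphi(x)v^2\in\Sigma,\qquad \big|\tfrac12\nabla^2\varphi(x)v^2\big|\ge|v|^2. \tag{3.3}$$

*Proof.* We construct smooth periodic maps $f:\mathbb R^n\to\mathbb C$ and $\theta:\mathbb R^n\to\mathbb R$ with

$$\max|\theta|<\pi/3,\qquad \operatorname{Re}\big(e^{-\mathrm i\theta(x)}\nabla^2f(x)v^2\big)>0\quad(v\ne0). \tag{3.4}$$

Then $\nabla^2f(x)v^2\in\Sigma\setminus\{0\}$ for $v\ne0$. By compactness, a large negative multiple of $f$ satisfies (3.3).

We use induction on $n$, starting with $f=\theta=0$ for $n=0$. Suppose that (3.4) holds on $\mathbb R^n$. By compactness there are $\eta,c>0$ such that $\max|\theta|+2\eta<\pi/3$ and

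$$\operatorname{Re}\big(e^{-\mathrm i(\theta(x)+\beta)}\nabla^2f(x)v^2\big)\ge c|v|^2\qquad\text{for }|\beta|\le2\eta. \tag{3.5}$$

For a real parameter $b$, put

$$\omega(t)=(\pi/2+\eta)\sin2\pi t,\qquad \gamma(t)=e^{b\cos\omega(t)}e^{\mathrm i\omega(t)}.$$

The imaginary part of $\gamma$ is odd, so its mean over a period is zero. Since $\cos\omega$ takes both signs, the mean of the real part tends to $\pm\infty$ as $b\to\pm\infty$. Fix $b$ so that this mean is zero. Then $\gamma=\Gamma''$ for a smooth 1-periodic function $\Gamma$.

For a positive integer $N$, define on $\mathbb R^n\times\mathbb R$

$$\tilde f(x,t)=f(x)+N^{-2}e^{\mathrm i\theta(x)}\Gamma(Nt),\qquad \tilde\theta(x,t)=\theta(x)+2\eta\sin2\pi Nt.$$

Both maps are periodic, and $\max|\tilde\theta|<\pi/3$. Uniformly in $(x,t)$,

$$\nabla^2\tilde f(x,t)(v,h)^2=\nabla^2f(x)v^2+e^{\mathrm i\theta(x)}\gamma(Nt)h^2+O\big((|v|^2+h^2)/N\big).$$

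Multiply by $e^{-\mathrm i\tilde\theta(x,t)}$. The first term then has real part at least $c|v|^2$, by (3.5). The coefficient of $h^2$ in the second has argument $(\pi/2-\eta)\sin2\pi Nt$, so its real part is at least $\min|\gamma|\sin\eta>0$. Thus $\tilde f,\tilde\theta$ satisfy (3.4) for large $N$. ∎

**Proposition 3.5.** *Let $d$ be given by* (3.1). *For every $n$ there are $c>0$ and a map $W:\mathbb R^n\to\mathbb R^d$ with $\alpha$-Hölder second derivative such that*

$$|R_W(x,u)|\ge c|x-u|^{2+\alpha}\qquad\text{whenever }|x-u|\le1.$$

*Proof.* Put $q=d/2$, so that $q(1-\alpha)>1$. Let $\varphi$ be as in Lemma 3.4 and put $B=\|\varphi\|_*\ge1$. We have $|\varphi(x+v)-\varphi(x)-\nabla\varphi(x)v|\le2B|v|$, so (3.3) gives

$$|R_\varphi(x,x+v)|\ge\tfrac12|v|^2\qquad\text{for }|v|\ge4B. \tag{3.6}$$

For a number $\lambda\ge2$ to be chosen, put $w_j(x)=\lambda^{-j(2+\alpha)}\varphi(\lambda^jx)$. Define $W=(W_1,\dots,W_q):\mathbb R^n\to\mathbb C^q$ by

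$$W_l=\sum_{j\ge1,\ j\equiv l\ (\mathrm{mod}\ q)}w_j.$$

Lemma 2.3 gives the stated regularity.

Let $0<r=|x-u|\le1$, and choose $j\ge1$ with $4B\le\lambda^jr<4B\lambda$. Put $D=\lambda^{-j\alpha}r^2$. Rescaling (3.6) gives $|R_{w_j}(x,u)|\ge D/2$.

Every other term $w_i$ in the same component of $W$ has $|i-j|\ge q$. By (2.3), with constants independent of $\lambda\ge2$,

$$\sum_{i\ge j+q}|R_{w_i}(x,u)|\le C\lambda^{-(j+q)\alpha}r^2=C\lambda^{-q\alpha}D,$$

$$\sum_{i\le j-q}|R_{w_i}(x,u)|\le C\lambda^{(j-q)(1-\alpha)}r^3\le4BC\lambda^{1-q(1-\alpha)}D.$$

Both exponents of $\lambda$ on the right are negative. Fix $\lambda$ so large that the two bounds add up to at most $D/4$. Then

$$|R_W(x,u)|\ge D/4\ge\tfrac14(4B\lambda)^{-\alpha}r^{2+\alpha}.\qquad ∎$$

With only two equations, all scales have to share one complex coordinate. We prevent cancellation by arranging that each term of the series has a remainder that is either real and nonnegative, or well away from the negative axis.

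Let $\Delta(x)=\min_i\operatorname{dist}(x_i,\mathbb Z+\tfrac12)$, where $x_i$ are the coordinates of $x$. The components of $\{\Delta>0\}$ are open unit cubes, which we call *cells*.

**Lemma 3.6.** *There is $c>0$, depending only on $n$, with the following property. For each $0<\tau\le1/10$ there is a map $f:\mathbb R^n\to\mathbb C$ with $\|f\|_*\le1$ such that, whenever $\Delta(u)\ge5\tau$ and $x\in\mathbb R^n$, at least one of the following holds:*

(I) *$|x-u|\le\sqrt n$ and $R_f(x,u)\in[0,\infty)$;*

(II) *$|x-u|\ge\tau$ and $\sigma(R_f(x,u))\ge c\tau^{13}|x-u|^2$.*

*Proof.* All constants in this proof depend only on $n$. Let $\Delta(u)\ge5\tau$, and put $v=u-x$ and $\mu=\tau^3/n$. Call $x$ *inner* if it lies in the cell of $u$ and $\Delta(x)>3\tau$. If $x$ is not inner, then $|v|\ge2\tau$.

*Step 1: a real function on the cells.* Let $\psi$ be the 1-periodic function given by

$$\psi(t)=t^2+\big(|t|-\tfrac12+4\tau\big)_+^3\qquad(|t|\le\tfrac12),$$

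and put $f_0(x)=-\sum_i\psi(x_i)$. This function is $C^2$ in each cell. For $\Delta(x)>0$ put $R_0=f_0(u)-T_xf_0(u)$. We claim that

$$R_0\ge0,\qquad\text{and}\qquad R_0\ge\mu|v|^2\ \text{ if $x$ is not inner.} \tag{3.7}$$

Let $k_i$ and $l_i$ be the integers nearest to $x_i$ and $u_i$, and put $\nu_i=(|x_i-k_i|-\frac12+4\tau)_+$. Since $\psi(u_i)=(u_i-l_i)^2$, the $i$-th coordinate contributes to $R_0$ the amount

$$\big[(u_i-k_i)^2-(u_i-l_i)^2\big]+\big[\nu_i^3\pm3\nu_i^2v_i+3\nu_iv_i^2\big].$$

Put $m_i=|k_i-l_i|$. As $|u_i-l_i|\le\frac12-5\tau$, the first bracket is at least $m_i(m_i-1+10\tau)\ge10\tau m_i^2$. Completing the square shows that the second is at least $\frac34\nu_iv_i^2$. Hence $R_0\ge0$.

If $x$ and $u$ lie in different cells, then $|v|^2\le4n\max_im_i^2$, and so $R_0\ge10\tau|v|^2/(4n)\ge\mu|v|^2$. If they lie in the same cell and $\Delta(x)\le3\tau$, then $\nu_i\ge\tau$ and $|v_i|\ge2\tau$ for some $i$. In that case $R_0\ge3\tau^3\ge\mu|v|^2$. This proves (3.7).

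*Step 2: joining the cells.* Using products of cutoff functions of one variable, choose smooth $\chi_1,\chi_2:\mathbb R^n\to[0,1]$ whose derivatives of order $k\le3$ are bounded by $C\tau^{-k}$, such that

- $\chi_1=0$ on $\{\Delta\le\tau\}$ and $\chi_1=1$ on $\{\Delta\ge2\tau\}$;
- $\chi_2=1$ on $\{\Delta\le2\tau\}$ and $\chi_2=0$ on $\{\Delta\ge3\tau\}$.

Put $f_1=\chi_1f_0$. Then $\|f_1\|_*\le\Lambda/4$, where $\Lambda=C_1\tau^{-3}$ with a suitable $C_1\ge1$. With $\varphi$ from Lemma 3.4, put

$$f_2(x)=\Lambda N^{-2}\chi_2(x)\varphi(Nx),\qquad N=C_2\tau^{-7},\quad C_2\ge1.$$

Since $f_2(u)=0$, the product rule gives, for $|v|\ge\tau$,

$$R_{f_2}(x,u)=\Lambda\chi_2(x)w+e,\qquad w=-\tfrac12\nabla^2\varphi(Nx)v^2, \tag{3.8}$$

where

$$|e|\le C\Lambda\big(N^{-2}+N^{-1}|v|+(N\tau)^{-1}|v|^2\big)\le C\Lambda(N\tau)^{-1}|v|^2.$$

Fix $C_2$ so large that $|e|\le\mu|v|^2/4$. The map $\hat f=f_1+f_2$ does not depend on $u$, and $\|\hat f\|_*\le C\Lambda N\le C_3\tau^{-10}$.

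*Step 3: the alternatives.* If $x$ is inner, then $\hat f=f_0$ near $x$ and at $u$. So (I) holds for $\hat f$, by (3.7).

Suppose that $x$ is not inner. By (3.3), $w\in\Sigma$ and $|w|\ge|v|^2$. If $\Delta(x)>2\tau$, then $R_{f_1}(x,u)=R_0\ge\mu|v|^2$, and (3.2) and (3.8) give

$$\sigma(R_{\hat f}(x,u))\ge\tfrac12R_0-|e|\ge\tfrac14\mu|v|^2.$$

If $\Delta(x)\le2\tau$, then $\chi_2(x)=1$. Also $|R_{f_1}(x,u)|\le\Lambda|v|^2/4$ by (2.1). Therefore

$$\sigma(R_{\hat f}(x,u))\ge\big(\tfrac12\Lambda-\tfrac14\Lambda-\tfrac14\mu\big)|v|^2\ge\tfrac14\mu|v|^2.$$

Thus $f=\tau^{10}\hat f/C_3$ has the required properties. ∎

**Proposition 3.7.** *There is a set $A\subset\mathbb R$, depending only on $\alpha$, containing $\mathbb Q$ and with null complement, such that the following holds. For every $n$ there is a map $W:\mathbb R^n\to\mathbb R^2$ with $\alpha$-Hölder second derivative and*

$$\lim_{x\to u}\frac{|R_W(x,u)|\,\big|\log|x-u|\big|^{54}}{|x-u|^{2+\alpha}}=\infty\qquad\text{for every }u\in A^n.$$

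*Proof.* Choose an integer $p$ with $27\le p\alpha<28$. For $j\ge1$ put $\rho_j=(j!)^{-p}$ and $\tau_j=1/(10j^2)$. Let $A$ be the set of all $t$ such that

$$\operatorname{dist}(t/\rho_j,\mathbb Z+\tfrac12)\ge5\tau_j\quad\text{for all large }j.$$

In any unit interval, the $j$-th inequality fails on a set of measure $j^{-2}$. By the Borel–Cantelli lemma, $A$ has null complement. If $t$ is rational, then $t/\rho_j$ is eventually an integer, so $t\in A$.

Let $f_j$ be the map of Lemma 3.6 for $\tau=\tau_j$, and define $w_j$ and $W$ as in Lemma 2.3. Fix $u\in A^n$ and write $r=|x-u|>0$. There are $c_1>0$ and $j_0\ge4/c_1$, independent of $x$, such that for each $j\ge j_0$ one of the following holds:

(I) $r\le\sqrt n\,\rho_j$ and $R_{w_j}(x,u)\in[0,\infty)$;

(II) $r\ge\tau_j\rho_j$ and $\sigma(R_{w_j}(x,u))\ge c_1j^{-26}\rho_j^\alpha r^2$.

Let $r<\tau_{j_0}\rho_{j_0}$. Then (I) holds for $j_0$, and it fails for all large indices. Let $j>j_0$ be the first index at which it fails, so that (II) holds for $j$.

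The terms with $j_0\le i<j$ have nonnegative remainders. By (2.3), the terms with $i>j$ contribute at most

$$r^2\sum_{i>j}\rho_i^\alpha\le2\rho_{j+1}^\alpha r^2\le2j^{-27}\rho_j^\alpha r^2.$$

The first inequality in (3.2) now gives

$$\sigma\Big(\sum_{i\ge j_0}R_{w_i}(x,u)\Big)\ge(c_1j^{-26}-2j^{-27})\rho_j^\alpha r^2\ge\tfrac12c_1j^{-26}\rho_j^\alpha r^2.$$

Since (I) holds for $j-1$, we have $r\le\sqrt n\,\rho_{j-1}\le\sqrt n\,2^{2-j}$. Hence $\rho_j\ge j^{-p}r/\sqrt n$, and $j\le C|\log r|$ for small $r$. The finitely many terms with $i<j_0$ contribute $O(r^3)$, by (2.3). Altogether, for small $r$,

$$|R_W(x,u)|\ge c\,r^{2+\alpha}|\log r|^{-26-p\alpha}-Cr^3,$$

with constants independent of $x$. The assertion follows because $26+p\alpha<54$ and $\alpha<1$. ∎

*Proof of Theorems 3.1 and 3.2.* Take $W$ from Proposition 3.5 or Proposition 3.7, respectively. Let $J$ be a linear right inverse of $\Pi$, and put $P=J(W-T_{\bar x}W)$. By Remark 2.4, the map $F=F_0+\varepsilon P$ satisfies (H1)–(H3). Statement (b) follows from Lemma 2.2(i) and (2.2).

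A polynomial of degree at most two has zero remainder, so $\Pi R_F=\varepsilon R_W+\Pi R_{F_0}$. Since $F_0$ is $C^3$, Lemma 2.2(ii) shows that every step $z$ from $x$ satisfies

$$C|z-x^*|\ge\varepsilon|R_W(x,x^*)|-C|x-x^*|^3. \tag{3.9}$$

In the first case, Proposition 3.5 gives (a) after $\delta$ is decreased. In the second, Proposition 3.7 gives (a′). ∎

*Proof of Theorem 3.3.* We use a classical consequence of the Denjoy–Young–Saks theorem [12, Chapter IX, §4]: the points at which a real function of one variable has an infinite right derivative form a null set.

Work in an open ball about $\bar x$ on which $F$ is $C^2$. Let $e_1$ be the first coordinate vector, and let $E$ be the Borel set of points $u$ such that

$$|R_F(u+he_1,u)|/h^3\to\infty\qquad\text{as }h\downarrow0.$$

For $u\in E$, put $g(h)=\partial_1^2F(u+he_1)$ and $\bar g(h)=2h^{-2}\int_0^htg(t)\,dt$. Then $\bar g(0+)=g(0)$. By (2.1) and differentiation,

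$$R_F(u+he_1,u)=\tfrac12h^2\big(\bar g(h)-g(h)\big),\qquad \bar g'(h)=\frac2h\big(g(h)-\bar g(h)\big).$$

It follows that $|\bar g'(h)|\to\infty$. As $\bar g'$ is continuous and real-valued, it tends either to $+\infty$ or to $-\infty$. By the mean value theorem, so does

$$\frac{g(h)-g(0)}h=\frac12\bar g'(h)+\frac{\bar g(h)-\bar g(0+)}h.$$

Hence $E$ meets each line parallel to $e_1$ in a null set. By Fubini's theorem, $E$ is null.

Let $\delta$ be half the radius in Lemma 2.2. If $x^*\notin E$, there are $h_k\downarrow0$ with $R_F(x^*+h_ke_1,x^*)=O(h_k^3)$. Apply Lemma 2.2(i) at $\xi_k=x^*+h_ke_1$. ∎

**Corollary 3.8.** *Let $G=\{0\}$ and $m=n$. Let $F_0$ be $C^3$ with $F_0(\bar x)=0$ and $\nabla F_0(\bar x)$ invertible. For the maps $F$ below and small $y$, let $x^*$ be the solution of $F(x)=y$ near $\bar x$. Consider all sequences generated by* (1.2) *with $0<r_k:=|x_k-x^*|\to0$.*

(i) *If $n\ge2\lfloor1/(1-\alpha)\rfloor+2$ and $F$ is given by Theorem 3.1, then for every small $y$ and every such sequence, $r_{k+1}/r_k^{2+\alpha}$ stays between two positive constants.*

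(ii) *If $n\ge2$ and $F$ is given by Theorem 3.2, then for almost every small $y$ and every such sequence, $\log r_{k+1}/\log r_k\to2+\alpha$.*

*Proof.* Hypothesis (H2) follows from the inverse function theorem, and (H3) holds for every $d\le n$. We have

$$T_{x_k}F(x_{k+1})-T_{x_k}F(x^*)=R_F(x_k,x^*),$$

and the left side equals $(\nabla F(x^*)+o(1))(x_{k+1}-x^*)$. Hence $r_{k+1}=O(r_k^{2+\alpha})$ by (2.2). The lower bounds are (a) and (a′). For (ii), note that $F$ is a local $C^1$ diffeomorphism, so $x^*\in A^n$ for almost every small $y$. ∎

**Remark 3.9.** The bounds (a) and (a′) also hold for the Josephy–Halley corrector

$$y\in F(x)+\nabla F(x)(z-x)+\tfrac12\nabla^2F(x)(u-x)(z-x)+G(z),$$

provided that the predictor satisfies $|u-x^*|\le C_0|x-x^*|^2$, as those constructed in [10] do. The constants then depend on $C_0$.

To see this, put $r=|x-x^*|$. We may assume $|z-x^*|\le r$. Then $z$ is a step of (1.2) for the right-hand side $y+\zeta$, where $\zeta=\frac12\nabla^2F(x)(z-u)(z-x)$, and $|\zeta|\le C(|z-x^*|+r^3)$. The proof of Lemma 2.2(ii), with $g=y+\zeta-T_xF(z)$, again yields (3.9).

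**Remark 3.10.** For $\alpha=1$, no number of equations works in Theorem 3.1 for all $n$. Suppose that $\nabla^2F$ is Lipschitz, $G=\{0\}$, $m<n$, and that (H1) and (H2) hold. By Rademacher's theorem and (2.1), for almost every $u$ we have $R_F(u+v,u)=S(v)+o(|v|^3)$ with a homogeneous cubic map $S$. By the Borsuk–Ulam theorem, $S$ vanishes in some direction. Along that direction, Lemma 2.2(i) gives steps with error $o(|v|^3)$.

For $\alpha<1$, Theorem 3.3 shows that the number of equations in Theorem 3.2 is the least possible. We have not determined the least number in Theorem 3.1, which lies between 2 and (3.1). The exponent 54 has not been optimized.

The first of our two examples illustrates (H3). The second shows that, in infinite dimension, the constant of [1] can also be attained at all nearby solutions at once.

**Example 3.11.** Let $G$ be the normal cone map of $\mathbb R^n_+$, let $F_0(x)=x-a$, and let $\bar x=a_+$. Then $(F_0+G)^{-1}(y)=(a+y)_+$, so (H2) holds. If $a$ has $d$ positive coordinates, the projection onto them satisfies (H3) with $\ell=0$. Zero coordinates of a solution are no obstacle in Theorem 3.2, since $0\in A$.

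Now suppose that all coordinates of $a$ are negative, and let $F$ be any $C^2$ map with $F(0)=-a$. For small $y$, the point $0$ is both a solution and a step from every nearby $x$. So (H3) cannot be dropped.

**Example 3.12.** Work in the Banach space $\ell_\infty$. Put $K=(\alpha+1)(\alpha+2)$, choose $\tau>0$ with $5K(2\tau)^\alpha\le1$, and let $V=\{\|x\|<\tau\}$. Enumerate $\mathbb N\times(\mathbb Q\cap[-\tau,\tau])$ as $(i_j,t_j)_{j\ge1}$, and define

$$F(x)=\big(|x(i_j)-t_j|^{2+\alpha}\big)_{j\ge1},\qquad G(x)=\{x-F(x)\}.$$

The second derivative of $F$ is $\alpha$-Hölder with constant $K$, and it is bounded by $K(2\tau)^\alpha$ on $V$. In particular, condition (2.8) of [1] holds.

For $y\in V$, the only solution of (1.1) is $x^*=y$. The map $T_{x^*}F+G$ is $C^1$, and its derivative at $x^*$ is the identity. Hence the Aubin condition holds with every $M>1$. The threshold $MK/((\alpha+1)(\alpha+2))$ of [1, (3.21)] therefore allows every $C>1$ in (1.3).

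For $x\in V$ and any $z$, we have $\|R_F(x,z)\|=\|z-x\|^{2+\alpha}$. The upper bound is (2.2), and the lower bound follows by fixing $i_j=i$ and letting $t_j$ approach $x(i)$. Method (1.2) reads $x_{k+1}-x^*=R_F(x_k,x_{k+1})$, so

$$\|x_{k+1}-x^*\|=\|x_{k+1}-x_k\|^{2+\alpha}.$$

Thus a sequence in $V$ with $x_0\ne x^*$ never reaches $x^*$. If it converges to $x^*$, the triangle inequality gives $\|x_{k+1}-x_k\|/\|x_k-x^*\|\to1$. Consequently, for every $y\in V$ and every such sequence,

$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|^{2+\alpha}}\to1.$$
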